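# Stability of approximately independent blocks in arbitrary dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A set of independence of a random vector is a set of points at which the vector splits into independent blocks. Subsets and unions of such sets are again sets of independence, and the estimator of Leonardi et al. (2021) rests on these two facts. We ask whether they survive when independence holds only up to an error $\varepsilon$ in the sup-norm discrepancy used by that estimator. The usual bounds grow linearly with the number of blocks. We prove that both properties are stable uniformly in the dimension, and we find the sharp constants. As $\varepsilon\to0$, the largest possible discrepancy of a subset is asymptotic to

$$\frac8\pi\,\varepsilon\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right)^2,$$

and that of a union of two sets is asymptotic to $5\varepsilon$. We deduce guarantees for penalized selection of blocks that need no separation condition.

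**Keywords:** Approximate independence, Kolmogorov distance, void probabilities, Chebyshev polynomials, model selection.

**MSC:** 60E15; 62H05; 62M10

## 1 Introduction

Consider the flows $\mathbf X=(X_1,\dots,X_d)$ recorded at $d$ stations along a river. Leonardi et al. (2021) look for points, such as dams, that cut $\mathbf X$ into independent blocks. They score a list of cuts by the uniform distance between the distribution function of $\mathbf X$ and the product of its block marginals. Since a dam will seldom produce exact independence, a good list has a small but positive score. Is the list still good if some of its cuts are discarded, or if it is pooled with another good list?

The first question may seem trivial, because discarding cuts enlarges the model. However, the product of marginals is not the best approximation within the model. Each merged block brings in a little dependence, and multiplying many blocks could add up these small effects. In total variation they do add up (Example 7).

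The standard tool for such products is a telescoping sum, which pays once for each block. It appears in the factorization lemma of Leadbetter (1974) and in inequality (13) of Leonardi et al. (2021), and it gives nothing when the number of blocks exceeds the inverse of the error. Work on approximate independence in high dimension has followed other routes, using information functionals (Austin, 2020) or low-dimensional marginals (Bücher and Pakzad, 2024; Arnese and Lacker, 2026). Kalton and Roberts (1983) proved a dimension-free stability theorem for almost additive set functions, but their approximant need not have the prescribed marginals.

The closest antecedent of our main argument is the theorem of Kallenberg (1973), which extends Rényi (1967). It says that convergence of void probabilities, together with control of the mean measure, forces convergence to a simple Poisson process. We need a sharp, finite form of this mechanism. To obtain it we use Chebyshev polynomials, as Linial and Nisan (1990) did for approximate inclusion–exclusion. We know of no earlier dimension-free bound for either of the two questions above.

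Section 2 treats subsets and Section 3 treats unions. Section 4 applies the results to penalized selection. Section 5 shows by examples why the hypotheses are needed, and Section 6 discusses what remains open. All proofs are in Section 7.

## 2 Removing points of independence

Let $F$ be a distribution function on $\mathbb R^d$ and write $[d]=\{1,\dots,d\}$. A set $U\subseteq[d-1]$ divides $[d]$ into $|U|+1$ intervals, the *$U$-blocks*, by cutting after each $u\in U$. The $U$-product $F_U$ is the product of the marginals of $F$ on these blocks. The discrepancy of Leonardi et al. (2021) is

$$\ell(U,F)=\|F-F_U\|,$$

where $\|\cdot\|$ is the supremum norm. It vanishes exactly when $U$ is a set of independence. The largest such set is denoted by $U^*(F)$.

The cost of removing points is measured by

$$\omega(\varepsilon)=\sup\{\ell(V,F):\ V\subseteq U,\ \ell(U,F)\le\varepsilon\},$$

where the supremum runs over all $d$, $F$, $U$ and $V$. Let $\omega_k(\varepsilon)$ be the same supremum restricted to sets $V$ with at most $k$ blocks. On each $V$-block, the marginals of $F$ and $F_U$ differ by at most $\varepsilon$, so telescoping gives

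$$\omega_k(\varepsilon)\le(k+1)\varepsilon. \tag{1}$$

This does not even show that $\omega(\varepsilon)\to0$.

Let $K=K(\varepsilon)$ be the least positive integer with $3^{K+1}/(K+1)!\le\varepsilon$. For integers $b\ge1$, put

$$\Delta_b(\varepsilon)=\Big(\frac8\pi b^2K^2+b+1\Big)\varepsilon,\qquad \Lambda(\varepsilon)=\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right)^2.$$

By Stirling's formula, $K^2\sim\Lambda(\varepsilon)$ as $\varepsilon\to0$.

**Theorem 1** *If $\Delta_1(\varepsilon)\le1/8$, then $\omega(\varepsilon)\le\Delta_1(\varepsilon)+\varepsilon$. This bound is asymptotically exact:*

$$\lim_{\varepsilon\to0}\frac{\omega(\varepsilon)}{\varepsilon\Lambda(\varepsilon)}=\frac8\pi. \tag{2}$$

*Moreover, there are absolute constants $c_0,C_0,\varepsilon_0>0$ such that, for all $k\ge2$ and $0<\varepsilon\le\varepsilon_0$,*

$$c_0\,\varepsilon\min\{k,\Lambda(\varepsilon)\}\le\omega_k(\varepsilon)\le C_0\,\varepsilon\min\{k,\Lambda(\varepsilon)\}. \tag{3}$$

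Thus the errors can accumulate as in (1) over about $\Lambda(\varepsilon)$ blocks, and no further. The lower bounds use only binary variables, merged in pairs.

The same argument controls the plug-in error of a $U$-product, for which telescoping gives $(|U|+1)\varepsilon$.

**Theorem 2** *Let $U$ be a set of independence for $G$ whose blocks have at most $b$ coordinates. Suppose that $F$ and $G$ have the same univariate marginals, that $\|F-G\|\le\varepsilon$, and that $\Delta_b(\varepsilon)\le1/8$. Then*

$$\|F_V-G\|\le\Delta_b(\varepsilon)\quad\text{for every }V\subseteq U.$$

## 3 Joining sets of independence

Passing to a union imposes more independence, so it might be expected to cost more than passing to a subset. In fact it costs only a constant factor. Define

$$\sigma(\alpha,\beta)=\sup\{\ell(U\cup V,F):\ \ell(U,F)\le\alpha,\ \ell(V,F)\le\beta\},$$

again over all $d$, $F$, $U$ and $V$.

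**Theorem 3** *For all $\alpha,\beta>0$,*

$$\sigma(\alpha,\beta)\le2\alpha+2\beta+\min\{\alpha,\beta\}=\lim_{t\downarrow0}\frac{\sigma(t\alpha,t\beta)}{t}.$$

*In particular, $\sigma(\varepsilon,\varepsilon)\le5\varepsilon$, and the constant $5$ is optimal.*

For $r$ sets of discrepancy $\varepsilon$, iterating Theorem 3 gives a bound of order $r^{\log_25}\varepsilon$. The next result is nearly linear in $r$.

**Proposition 4** *For all $F$ and $U_1,\dots,U_r$,*

$$\ell(U_1\cup\dots\cup U_r,F)\le\big(1+4\lceil\log_2r\rceil\big)\sum_{i=1}^r\ell(U_i,F).$$

## 4 Penalized selection without separation

Among the sets of discrepancy at most $\varepsilon$ there need not be a largest one. A linear penalty provides a substitute. For $\lambda>0$, let $U_\lambda(F)$ be any minimizer of

$$\ell(U,F)-\lambda|U|/d,\qquad U\subseteq[d-1].$$

**Corollary 5** *We have $\ell(U_\lambda(F),F)\le\lambda$. If $\Delta_1(\varepsilon)\le1/8$, every $U$ with $\ell(U,F)\le\varepsilon$ satisfies*

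$$\frac{|U\setminus U_\lambda(F)|}{d}\le\frac{2\Delta_1(\varepsilon)}{\lambda}.$$

Now let $\widehat F_n$ be a distribution function estimated from $n$ observations of a time series with marginal $F$. As in Leonardi et al. (2021), the temporal dependence enters only through a bound $a_n$ on the estimation error.

**Corollary 6** *Suppose that the $U^*(F)$-blocks have at most $b$ coordinates and that $\widehat F_n$ has the same univariate marginals as $F$. Put $\widetilde U_n=U_{\lambda_n}(\widehat F_n)$. Whenever $\|\widehat F_n-F\|\le a_n$ and $\Delta_b(a_n)\le1/8$,*

$$\big\|(\widehat F_n)_{\widetilde U_n}-F\big\|\le\lambda_n+a_n,\qquad \frac{|U^*(F)\setminus\widetilde U_n|}{d}\le\frac{4\Delta_b(a_n)}{\lambda_n}.$$

For fixed $b$, both bounds tend to zero if $a_n\to0$, $\lambda_n\to0$ and $a_n\Lambda(a_n)/\lambda_n\to0$. Here $F$ and $d$ may vary with $n$, and no lower bound on the discrepancy of false cuts is required. The condition on the marginals holds whenever $F$ and $\widehat F_n$ are copulas. A continuous distribution has the same sets of independence as its copula.

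## 5 Examples

**Example 7** Theorem 1 has no analogue in total variation. Fix $0<\varepsilon<1$ and let $d=2k$. With probability $1-\varepsilon$, draw $\mathbf X$ uniformly from $\{0,1\}^d$. Otherwise, draw it uniformly subject to $X_{2j-1}=X_{2j}$ for all $j$. This law is within $\varepsilon$ of the product of its univariate marginals.

Let the $V$-blocks be the $k$ pairs. Under $F_V$, the proportion of pairs with equal entries concentrates at $(1+\varepsilon)/2$. Under $F$ it concentrates on $\{1/2,1\}$. The total variation distance between these two laws therefore tends to one as $k\to\infty$.

**Example 8** Let all coordinates be equal to a single Bernoulli variable with mean $p$. Any partition into $j$ parts has discrepancy $(1-p)-(1-p)^j$. This has four consequences.

1. Theorem 2 needs its condition on the marginals. If $G$ is the point mass at zero, then $\|F-G\|=p$, while $\|F_{[d-1]}-G\|\to1$ as $d\to\infty$.
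2. Theorem 3 needs the blocks to be intervals. Arrange $k^2$ coordinates in a square and take $p=k^{-3/2}$. The partitions into rows and into columns have discrepancy at most $k^{-1/2}$, while that of their common refinement tends to one.
3. Proposition 4 is optimal up to the logarithm. As $p\to0$, each single cut has discrepancy asymptotic to $p$, and $r$ cuts have discrepancy asymptotic to $rp$.
4. The binary splitting algorithm of Leonardi et al. (2021) does not share the first guarantee of Corollary 5. Applied to $F$ with a penalty constant above $2p$, it accepts every cut. The discrepancy of its output tends to $1-p$ as $d\to\infty$.

## 6 Discussion

Both closure properties of sets of independence are stable in every dimension, and only the passage to subsets fails to be Lipschitz. The improvement over (1) concerns vectors with many blocks: for $\varepsilon=10^{-4}$, Theorem 1 gives $\omega(\varepsilon)\le434\,\varepsilon$.

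We have not determined whether the logarithm in Proposition 4 is necessary, nor the best dependence on $b$ in Theorem 2. The results of Section 4 concern exact minimizers. In view of Example 8, an efficient algorithm with the same guarantees will have to differ from binary splitting.

## 7 Proofs of the results

The *void function* of a random subset $S$ of a finite set $D$ is $f(B)=\mathbb P(S\cap B=\emptyset)$, for $B\subseteq D$. For a partition $\mathcal P$ of $D$, put $f_{\mathcal P}(B)=\prod_{P\in\mathcal P}f(B\cap P)$. We write $f_U$ when $\mathcal P$ consists of the $U$-blocks.

Given $\mathbf X\sim F$ and $\mathbf x\in\mathbb R^d$, the *void function of $F$ at $\mathbf x$* is that of $S=\{i:X_i>x_i\}$. Then $f([d])=F(\mathbf x)$ and $f_U([d])=F_U(\mathbf x)$. Sending the coordinates outside $B$ to $+\infty$ shows that $\|f-f_U\|\le\ell(U,F)$. Conversely, if $F$ is the distribution function of the indicator vector of a random set with void function $f$, then $\ell(U,F)=\|f-f_U\|$.

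We repeatedly use the telescoping inequality

$$\prod_jy_j-\prod_jz_j\le\sum_j(y_j-z_j)_+,\qquad y_j,z_j\in[0,1]. \tag{4}$$

For $m\ge1$, let $T_m$ be the Chebyshev polynomial of degree $m$, and set

$$c=\cos\frac{\pi}{2m},\qquad \Phi(s)=-T_m\big(c-(1+c)s\big),\qquad A_m=\Phi'(0)=m\cot\frac{\pi}{4m}.$$

This shifted polynomial goes back to Schur (1919). It satisfies $\Phi(0)=0$ and $|\Phi|\le1$ on $[0,1]$. Also $m^2\le A_m\le4m^2/\pi$ and $A_m\sim4m^2/\pi$.

The first lemma recovers a randomly truncated count from generating functions. A different random truncation is used for extrapolation by Orlitsky et al. (2016).

**Lemma 9** *There are $s_1,\dots,s_m\in(0,1]$ and real numbers $w_j$, with $\sum_j|w_j|=A_m$, such that the functions*

$$\kappa(N)=\sum_{j=1}^mw_j\big(1-(1-s_j)^N\big),\qquad\rho(N)=N-\kappa(N)$$

*on the nonnegative integers have the following properties: $\rho$ is nondecreasing and $0\le\rho(N)\le(N-m)_+$. Here $0^0=1$.*

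**Proof:** Take $s_j=(c-\cos(j\pi/m))/(1+c)$. Then $0<s_1<\dots<s_m=1$ and $\Phi(s_j)=(-1)^{j-1}$. Let $\tau_j$ be independent geometric variables on $\{1,2,\dots\}$ with success probabilities $s_j$, and let $\tau=\sum_j\tau_j\ge m$. For $y\ge0$, partial fractions give

$$\mathbb E(1+y)^{-\tau}=\prod_j\frac{s_j}{s_j+y}=\sum_jc_j\frac{s_j}{s_j+y},\qquad c_j=\prod_{i\ne j}\frac{s_i}{s_i-s_j}.$$

So the law of $\tau$ is the linear combination of the laws of the $\tau_j$ with coefficients $c_j$. Since $\mathbb E\min\{N,\tau_j\}=(1-(1-s_j)^N)/s_j$, the choice $w_j=c_j/s_j$ gives $\kappa(N)=\mathbb E\min\{N,\tau\}$. Hence $\rho(N)=\mathbb E(N-\tau)_+$, which has the stated properties.

Finally, $c_j$ has sign $(-1)^{j-1}$ and is the value at zero of the $j$th Lagrange polynomial for the nodes $s_1,\dots,s_m$. Interpolating $\Phi(s)/s$, which has degree $m-1$, yields $A_m=\sum_jc_j\Phi(s_j)/s_j=\sum_j|w_j|$. □

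**Lemma 10** *Let $S$ and $S_0$ be random subsets of $D$ whose void functions $f$ and $g$ agree on singletons and satisfy $\|f-g\|\le\varepsilon$. Let $\mathcal P$ be a partition of $D$ into parts of size at most $b$, such that the events $\{S_0\cap P=\emptyset\}$, $P\in\mathcal P$, are independent. If $\Delta_b(\varepsilon)\le1/8$, then*

$$|f_{\mathcal Q}(D)-g(D)|\le\Delta_b(\varepsilon)$$

*for every partition $\mathcal Q$ whose parts are unions of parts of $\mathcal P$.*

**Proof:** Apply Lemma 9 with $m=bK$. Write $A=A_m$ and $\delta=(2A+b)\varepsilon$, so that $\delta+\varepsilon\le\Delta_b(\varepsilon)$.

*Step 1: truncated counts.* Let $\mathcal J$ be a family of disjoint subsets of $D$. Let $M$ and $M_0$ count the members of $\mathcal J$ that meet $S$ and $S_0$, respectively. Keep each member independently with probability $s$, and let $R$ be the union of those kept. Then $\mathbb E(1-s)^M=\mathbb Ef(R)$ and $\mathbb E(1-s)^{M_0}=\mathbb Eg(R)$. Therefore

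$$|\mathbb E\kappa(M)-\mathbb E\kappa(M_0)|\le A\varepsilon. \tag{5}$$

*Step 2: families of bounded mass.* Define the mass of $Q\in\mathcal Q$ by

$$\mu(Q)=\sum_{P\in\mathcal P,\,P\subseteq Q}(1-g(P)).$$

By independence, $g(Q)\le e^{-\mu(Q)}$. Let $\mathcal J\subseteq\mathcal Q$ have total mass at most $3$, and let $B$ be its union. Put $N=|S\cap B|$ and $N_0=|S_0\cap B|$. Let $Z$ count the parts of $\mathcal P$ inside $B$ that meet $S_0$.

The variable $Z$ is a sum of independent indicators with $\mathbb EZ\le3$, and $M_0\le N_0\le bZ$. Thus

$$0\le\mathbb E\rho(M_0)\le\mathbb E\rho(N_0)\le b\,\mathbb E(Z-K)_+\le b\,\mathbb E\binom{Z}{K+1}\le\frac{b\,3^{K+1}}{(K+1)!}\le b\varepsilon.$$

Agreement on singletons gives $\mathbb EN=\mathbb EN_0$. Using $M\le N$, and applying (5) to the family of singletons of $B$, we obtain

$$0\le\mathbb E\rho(M)\le\mathbb E\rho(N)=\mathbb E\rho(N_0)+\mathbb E\kappa(N_0)-\mathbb E\kappa(N)\le(A+b)\varepsilon.$$

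These two estimates and (5) show that

$$\Big|\sum_{Q\in\mathcal J}\big(f(Q)-g(Q)\big)\Big|=|\mathbb EM-\mathbb EM_0|\le\delta.$$

The same bound applies to the subfamily on which $f-g$ is positive, and to the one on which it is negative. By (4),

$$\Big|\prod_{Q\in\mathcal J}f(Q)-\prod_{Q\in\mathcal J}g(Q)\Big|\le\delta. \tag{6}$$

*Step 3: arbitrary mass.* Suppose that $y_j,z_j\ge0$, $z_j\le1/e$ and $|y_j-z_j|\le\eta\le1/8$ for $j=1,\dots,r$. All these numbers are at most $1/2$, so

$$\Big|\prod_jy_j-\prod_jz_j\Big|\le r2^{1-r}\eta\le\eta. \tag{7}$$

Call $Q$ heavy if $\mu(Q)\ge1$, and light otherwise. By (7), the products of $f$ and of $g$ over the heavy parts differ by at most $\varepsilon$.

The products over the light parts differ by at most $\delta$. If their total mass is at most $3$, this is (6). Otherwise, collect them greedily into families of mass in $[1,2)$ and add the remainder, of mass less than $1$, to the last family. Each family satisfies (6), and its product of $g$ is at most $1/e$. So (7) applies with $\eta=\delta$.

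Since $g(D)=\prod_{Q\in\mathcal Q}g(Q)$, the total error is at most $\varepsilon+\delta$. □

The error $2A\varepsilon$ in Step 2 has two sources, the truncated count and the rare large values of $M$. The next construction makes both extremal at once.

**Lemma 11** *Let $m\ge1$ and $k\ge2m^2$ be integers, let $\xi=m^2/k$, and let $0<\theta\le1/2$. If*

$$28\,mk\,(9m+9)^m\,\theta^{-m-1}\,\varepsilon\le1, \tag{8}$$

*then*

$$\omega_k(\varepsilon)\ge(1-\theta)\left[1-\exp\left(-2A_m\varepsilon\,\frac{1-\xi}{1+2\xi}\right)\right]-\varepsilon.$$

**Proof:** Let $d=2k$ and $U=[d-1]$, and let the $V$-blocks be the pairs $\{2j-1,2j\}$. For $B\subseteq[d]$, put $s=|B|/d$ and let $y$ be the proportion of pairs contained in $B$. Then $0\le y\le s$. Let $v$ be the void function of the set obtained by choosing one element of each pair, uniformly and independently. Define

$$\gamma=2\Phi(1/d),\qquad h(B)=(s-2y)\frac{\Phi(s)}s+\gamma\,(v(B)-1),$$

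where $\Phi(s)/s$ is read as a polynomial.

The classical bound $|T_m''|\le m^4/3$ on $[-1,1]$ gives $|\Phi''|\le4m^4/3$ on $[0,1]$. Since $A_m\ge m^2$, it follows that $|\Phi(s)-A_ms|\le A_mm^2s^2$. Consequently

$$0<\gamma\le2\xi,\qquad \beta:=\Phi(1/k)+\gamma\ge2(1-\xi)A_m/k. \tag{9}$$

The function $h$ vanishes on the empty set and on singletons, and equals $-\beta$ on each pair. Since $|s-2y|\le s$, we also have $\|h\|\le1+\gamma$. Put

$$p=\theta/d,\qquad\eta=\frac{\varepsilon}{1+\gamma},\qquad f(B)=(1-p)^{|B|}+\eta h(B).$$

We check that $f$ is a void function. Let $t=1-s$, and let $z$ be the proportion of pairs disjoint from $B$. Then $y=1-2t+z$, so

$$h-\gamma v=(3t-1-2z)\frac{\Phi(1-t)}{1-t}-\gamma. \tag{10}$$

Call the sum of the absolute values of the coefficients of a polynomial its length. The recurrence for $T_m$ shows that its length is at most $3^m$. Hence $\Phi(1-t)=-T_m((1+c)t-1)$ has length at most $9^m$. Its quotient by $1-t$ has length at most $m9^m$, because the $m$ coefficients of the quotient are partial sums of the original ones. So (10) has length at most $7m9^m$ as a polynomial in $(t,z)$.

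Each monomial in (10) has the form $t^r$ or $zt^{r-1}$ with $r\le m$. It is the void function of a union $Y$ of $r$ independent draws. Each draw is a uniform point of $[d]$, except that at most one is a uniform pair. If $E\subseteq[d]$ has $j$ elements, then $\mathbb P(Y=E)=0$ unless $j\le r+1$, and in that case

$$\mathbb P(Y=E)\le\mathbb P(Y\subseteq E)\le(j/d)^r\le(m+1)^md^{1-j}.$$

The term $(1-p)^{|B|}$ is the void function of independent sampling with probability $p$. For $j\le m+1$, this law gives $E$ the mass

$$p^j(1-p)^{d-j}\ge\tfrac12\theta^{m+1}d^{-j}.$$

By (8), this is at least $\varepsilon\cdot7m9^m(m+1)^md^{1-j}$, so it compensates all the negative contributions from (10). The remaining term $\eta\gamma v$ contributes a positive measure. Thus $f$ is the void function of a nonnegative measure, whose total mass is $f(\emptyset)=1$.

Let $F$ be the distribution function of the corresponding binary vector. Since $h$ vanishes on singletons, $f_U(B)=(1-p)^{|B|}$, and so $\ell(U,F)\le\varepsilon$. On the other hand,

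$$f([d])\ge(1-p)^d-\varepsilon,\qquad f_V([d])=\big((1-p)^2-\eta\beta\big)^k\le(1-p)^de^{-k\eta\beta}.$$

Subtracting, and using (9) and $(1-p)^d\ge1-\theta$, proves the lemma. □

**Proof of Theorem 1:** Let $f$ be the void function of $S\subseteq D$, let $\mathcal P$ be any partition of $D$, and let $\mathcal Q$ be coarser than $\mathcal P$. If $\Delta_1(\varepsilon)\le1/8$, then

$$\|f-f_{\mathcal P}\|\le\varepsilon\quad\Longrightarrow\quad|f_{\mathcal Q}(D)-f_{\mathcal P}(D)|\le\Delta_1(\varepsilon). \tag{11}$$

To see this, apply Lemma 10 with $b=1$ on the ground set $\mathcal P$. The first random set consists of the parts that meet $S$. The second includes each part independently, with the same probabilities.

Applied to the void function of $F$ at each $\mathbf x$, (11) gives $\|F_V-F_U\|\le\Delta_1(\varepsilon)$ whenever $V\subseteq U$ and $\ell(U,F)\le\varepsilon$. This proves the first assertion. Together with (1), it gives the upper bounds in (2) and (3).

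For the lower bound in (2), write $L=\log(1/\varepsilon)$, fix $0<\zeta<1$, and take

$$m=\lfloor\zeta L/\log L\rfloor,\qquad k=m^3,\qquad\theta=1/\log L.$$

The logarithm of the left side of (8) is $(\zeta-1+o(1))L$, so (8) holds for small $\varepsilon$. Since $\xi$, $\theta$ and $A_m\varepsilon$ tend to zero while $A_m\to\infty$, Lemma 11 gives

$$\omega(\varepsilon)\ge(2-o(1))A_m\varepsilon=\Big(\frac8\pi\zeta^2-o(1)\Big)\varepsilon\Lambda(\varepsilon).$$

Letting $\zeta\uparrow1$ proves (2).

For the lower bound in (3), take $m=\lfloor\frac12\min\{k,\Lambda(\varepsilon)\}^{1/2}\rfloor$. If $m\ge1$, use Lemma 11 with $2m^2\le k$ pairs and $\theta=1/2$. Because $m\le L/(2\log L)$, both (8) and $m^2\varepsilon\le1$ hold for all $\varepsilon$ below an absolute constant. We obtain $\omega_k(\varepsilon)\ge(m^2/8-1)\varepsilon$, which is also true when $m=0$. Two fair bits with covariance $\varepsilon$, with $V=U=\{1\}$, show that $\omega_k(\varepsilon)\ge\varepsilon$. These two bounds imply (3). □

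**Proof of Theorem 2:** Apply Lemma 10 to the void functions of $F$ and $G$ at $\mathbf x$, with $\mathcal P$ the $U$-blocks and $\mathcal Q$ the $V$-blocks. It gives $|F_V(\mathbf x)-G(\mathbf x)|\le\Delta_b(\varepsilon)$. □

**Proof of Theorem 3:** We use the odd–even blocking familiar from mixing theory. Call a $V$-block *split* if it meets more than one $U$-block. Number the split blocks from left to right. Let $D_1$ and $D_2$ be the unions of those with odd and even numbers, and let $D_0$ be the rest of $[d]$.

For $i=1,2$, no $U$-block meets two of the $V$-blocks in $D_i$, since it would then contain a split block lying between them. Hence $U$ and $U\cup V$ induce the same partition of $D_i$, and this partition refines the one induced by $V$. On $D_0$, the sets $V$ and $U\cup V$ induce the same partition.

If $f$ is the void function of $F$ at $\mathbf x$, it follows that $F_{U\cup V}(\mathbf x)=f_V(D_0)f_U(D_1)f_U(D_2)$. By (4),

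$$|F_{U\cup V}(\mathbf x)-F_V(\mathbf x)|\le\sum_{i=1}^2|f_U(D_i)-f_V(D_i)|. \tag{12}$$

Each summand is at most $\alpha+\beta$, so $\ell(U\cup V,F)\le2\alpha+3\beta$. Exchanging $U$ and $V$ completes the upper bound.

For sharpness, choose an integer $k$ with $(\alpha+\beta)/k\le\min\{\alpha,\beta\}$ and put $d=4k+1$. Let $U$ and $V$ consist of the even and the odd elements of $[d-1]$. Each has $2k$ blocks of size two and one singleton block. Let $u(B)$ and $v(B)$ count the $U$-blocks and the $V$-blocks of size two contained in $B$.

A maximal run of consecutive elements of $B$ contributes $-1$, $0$ or $1$ to $u(B)-v(B)$. It contributes $1$ only if it is a union of $U$-blocks of size two. Distinct runs of this kind are separated by at least one such block, so there are at most $k$ of them. The same holds for $V$, and therefore $|u-v|\le k$.

Define

$$h(B)=\begin{cases}(\alpha+\beta)/k,&B=\{j,j+1\}\text{ for some }j,\\ 2\alpha+2\beta+\min\{\alpha,\beta\},&B=[d],\\ (\beta u(B)+\alpha v(B))/k,&\text{otherwise.}\end{cases}$$

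This function is nonnegative and vanishes when $|B|\le1$. The sum of $h(B\cap P)$ over the $U$-blocks $P$ is $h_U(B)=(\alpha+\beta)u(B)/k$, and similarly $h_V(B)=(\alpha+\beta)v(B)/k$. In each of the three cases, $|h-h_U|\le\alpha$ and $|h-h_V|\le\beta$.

Fix $p\in(0,1)$ and let $f(B)=(1-p)^{|B|}e^{-th(B)}$. By Möbius inversion, $f$ is the void function of a signed measure of total mass one, whose atoms depend continuously on $t$. They are all positive at $t=0$, and so they remain positive for small $t>0$. The corresponding binary vector satisfies $\ell(U,F)\le t\alpha$, $\ell(V,F)\le t\beta$ and

$$\ell(U\cup V,F)\ge(1-p)^d\big(1-e^{-th([d])}\big).$$

Divide by $t$, let $t\downarrow0$, and then let $p\downarrow0$. □

**Proof of Proposition 4:** Let $f$ be the void function of $F$ at $\mathbf x$. Put $\varepsilon_i=\ell(U_i,F)$, $U_I=\bigcup_{i\in I}U_i$ and $W=U_{[r]}$. We first show that, for every $B$ and every union $C$ of $U_I$-blocks,

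$$|f(B)-f(B\cap C)f(B\setminus C)|\le4\sum_{i\in I}\varepsilon_i. \tag{13}$$

Taking the complement if necessary, assume that $1\notin C$. Assign each cut at which membership in $C$ changes to one set $U_i$, $i\in I$, that contains it. Let $C_i$ be the set of coordinates preceded by an odd number of the cuts assigned to $U_i$. Then $C_i$ is a union of $U_i$-blocks, and $C$ is the symmetric difference of the $C_i$.

For any $H$, the product $f_{U_i}(B\cap H)f_{U_i}(B\setminus H)$ is unchanged when $H$ is replaced by $H\triangle C_i$. This replacement therefore changes $f(B\cap H)f(B\setminus H)$ by at most $4\varepsilon_i$. Passing from $H=\emptyset$ to $H=C$ proves (13).

Give each $W$-block a label $i$ such that its right endpoint lies in $U_i\cup\{d\}$. Let $E_I$ be the union of the $W$-blocks with labels in $I$. Within a $U_I$-block, only the last $W$-block can have a label in $I$. This has two consequences. First,

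$$F_W(\mathbf x)=\prod_{i=1}^rf_{U_i}(E_{\{i\}}),$$

which is within $\sum_i\varepsilon_i$ of $\prod_if(E_{\{i\}})$. Second, for $J\subseteq I$, the set $E_J$ is the intersection of $E_I$ with a union of $U_I$-blocks. By (13),

$$|f(E_I)-f(E_J)f(E_{I\setminus J})|\le4\sum_{i\in I}\varepsilon_i.$$

We conclude by dyadic splitting, a standard device for almost additive maps. Start from $f(E_{[r]})=F(\mathbf x)$ and halve the index sets until only singletons remain. There are $\lceil\log_2r\rceil$ rounds, and by (4) each changes the product by at most $4\sum_i\varepsilon_i$. □

**Proof of Corollary 5:** Write $V=U_\lambda(F)$. Comparison with $\emptyset$ gives $\ell(V,F)\le\lambda$. Comparison with $U\cup V$ gives

$$\lambda|U\setminus V|/d\le\ell(U\cup V,F)-\ell(V,F)\le\|F_{U\cup V}-F_V\|. \tag{14}$$

On each set $D_i$ in (12), the partition induced by $V$ is coarser than the one induced by $U$. Applying (11) on the ground set $D_i$ bounds each summand of (12) by $\Delta_1(\varepsilon)$. □

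**Proof of Corollary 6:** The first bound follows from $\ell(\widetilde U_n,\widehat F_n)\le\lambda_n$. For the second, apply (14) and (12) to $\widehat F_n$, with $U=U^*(F)$ and $V=\widetilde U_n$. Let $f$ and $g$ be the void functions of $\widehat F_n$ and $F$ at $\mathbf x$. Use Lemma 10 on the ground set $D_i$, with $\mathcal P$ the partition induced by $U$. It shows that both $f_U(D_i)$ and $f_V(D_i)$ are within $\Delta_b(a_n)$ of $g(D_i)$. The right side of (12) is therefore at most $4\Delta_b(a_n)$. □
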